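\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\Ball}{\overline{\mathbb B}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}
\title{Finite-Step Control Lyapunov Functions with Smooth Feedback: Sharper Exponents for the Tolerated Model Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much model error a constrained discrete-time system tolerates when its model has a finite-step control Lyapunov function $V$ of length $M$. The known guarantee of constraint satisfaction and practical stability requires an error of order $L_g^{-M}$, where $L_g>1$ is the Lipschitz constant of the plant. We assume that a state feedback contracts $V$ by a fixed factor in $M$ steps and that its closed-loop map is $C^{1,1}$ with Lipschitz constant $L>1$. If the state dimension is $n\ge2$ and $V$ does not increase along nominal trajectories, then errors of order $L^{-\theta M}$ are tolerated for every $\theta>1-1/n$. No exponent below $1-1/n$ is valid for all $L$. If $V$ may overshoot by a fixed factor and the constraints leave enough room, we still obtain an explicit exponent below one. For small overshoot, the exponent also drops below one in terms of $L_g$ itself. If $V$ is comparable to a power of the norm, the ultimate bound is linear in $M$ instead of exponential. An example shows that the exponent one cannot be lowered without regularity of the feedback.
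\end{abstract}

\section{Introduction}
We determine how the model error tolerated by a finite-step control Lyapunov function (fs-CLF) depends on its length when the decrease is produced by smooth state feedback. An fs-CLF of length $M$ has to decrease only after $M$ steps~\cite{Noroozi.2020}. This makes simple candidates such as norms usable~\cite{Geiselhart.2014}, often at the price of a large $M$. Noroozi~\cite{Noroozi.2026} imposes this decrease as a hard constraint in approximate dynamic programming. The main robustness result there, \cite[Thm.~6]{Noroozi.2026}, gives constraint satisfaction and practical stability for a plant that is $L_g$-Lipschitz in the state and lies within $\bar d$ of its model. For $L_g>1$, it requires $L_g^M\bar d$ to be small, and its ultimate bound is at least of order $L_g^M\bar d$.

The main difficulty is that the factor $L_g^M$ is not an artifact. Two trajectories with the same initial state can separate at this rate, and we show that in general no controller avoids the loss. However, the decrease of an fs-CLF holds from every initial state. Under a time-invariant feedback we may therefore compare the true trajectory with any nominal one, over any time window. A single window may admit no good comparison. For a smooth closed loop, we prove that each such failure consumes a definite amount of volume growth, so that failures cannot be too frequent.

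Robustness of finite-step Lyapunov functions has been studied through input-to-state stability by Geiselhart and Wirth~\cite{Geiselhart.2016}, where the disturbance gain is part of the Lyapunov inequality. Noroozi and Sharifi~\cite{NorooziSharifi.2026} propagate prediction errors by Lipschitz estimates in a distributed fs-CLF design. We derive the gain from the nominal inequality and show that it is exponentially smaller than the Lipschitz estimate.

In predictive control, K\"ohler et al.~\cite{Koehler.2021} avoid exponentially growing error bounds by assuming incremental stabilizability. We assume no such property. Kuntz and Rawlings~\cite{Kuntz.2026} prove asymptotic stability under a small mismatch that vanishes at the origin. Moldenhauer et al.~\cite{Moldenhauer.2026} give a threshold for such a mismatch that is uniform in the prediction horizon. They truncate the cost after the nominal transient, and the powers of the Lipschitz constant up to that time remain in the threshold. It is this dependence on the length of the transient that we address.

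Comparing a perturbed trajectory with an exact one from another initial state is the subject of shadowing theory. Its reduction to an inhomogeneous linear equation is classical. Tikhomirov~\cite{Tikhomirov.2011} shows that sufficiently accurate shadowing of all polynomially long windows forces structural stability. We need only a fraction of the windows, of logarithmic length, and assume no hyperbolicity. Our counting argument adapts the determinant idea behind the log-H\"older continuity theorem of Craig and Simon~\cite{Craig.1983}, and our volume estimate uses the record times of Pliss~\cite{Pliss.1972}. Our examples alternate contraction and expansion, which is the obstruction to shadowing described by Dawson et al.~\cite{Dawson.1994}.

Let the nominal closed loop be $C^{1,1}$ and $L$-Lipschitz, $L>1$, in dimension $n\ge2$. Suppose that it contracts $V$ by a factor $\rho<1$ in $M$ steps, with an overshoot of at most a factor $b\ge1$, and put
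\begin{equation}\label{eq:q}
q:=\frac{\log(1/\rho)}{\log(1/\rho)+2\log b}\in(0,1].
\end{equation}
Theorem~\ref{thm:main} gives constraint satisfaction and practical stability for small $L^{\theta M}\bar d$ whenever $\theta>(n-1)/(n-1+q)$, provided that the constraint set contains an explicit sublevel set. For $b=1$, the threshold $1-1/n$ is the best one valid for all $L$. In the plane, this essentially replaces $L^{-M}$ by its square root. For $b>1$, the gain $1/\theta-1$ is best possible within a factor of three. If $V$ is comparable to a power of the norm, the ultimate bound is of order $M\bar d$. If $b\rho<1$, Theorem~\ref{thm:openloop} gives an exponent below one in terms of $L_g$, however large $L$ is. All comparisons concern the dependence on $M$ for given $\rho$ and $b$. The constants are not optimized.

\section{Preliminaries}
\subsection{Notation}
We write $\N=\{0,1,\ldots\}$, $\N^*=\N\setminus\{0\}$ and $s_+=\max\{s,0\}$. The symbol $\norm{\cdot}$ denotes the Euclidean norm and the induced matrix norm, $\Ball(y,R)$ is a closed ball, $\D^r$ is the closed $r$-neighborhood of a set $\D$, and $f^j$ is the $j$th iterate of $f$. The product of the $k$ largest singular values of $A$ is denoted by $\norm{\wedge^kA}$, with $\norm{\wedge^0A}=1$. It is submultiplicative in $A$. Fischer's inequality states that the determinant of a positive definite block matrix is at most the product of the determinants of its diagonal blocks~\cite[Sec.~7.8]{Horn.2013}.

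\subsection{System description and regular feedback laws}
Consider the plant
\begin{equation}\label{eq:sys}
x(k+1)=g(x(k),u(k))
\end{equation}
with constraints $x(k)\in\mathcal X\subseteq\R^n$ and $u(k)\in\U$, and a model $\widehat g:\R^n\times\U\to\R^n$. For $V:\R^n\to\R_{\ge0}$, let $\Omega_c:=\{x\in\R^n:V(x)\le c\}$.

\begin{assumption}\label{ass:model}
The set $\D\subseteq\mathcal X$ is compact, and $\norm{g-\widehat g}\le\bar d$ on $\D\times\U$. The function $V$ is $L_V$-Lipschitz and vanishes exactly at the origin, and $\Omega_{\bar c}\subseteq\D$ for some $\bar c>0$.
\end{assumption}

A proper, locally Lipschitz $V$, such as a quadratic form, is covered after truncation at a sufficiently high level. The function $V$ is an fs-CLF of length $M$ and rate $\rho\in(0,1)$ for $\widehat g$ if from each state $\xi$ some input sequence keeps the predicted states feasible and $\mathcal K$-bounded and achieves $V(\widehat x_M)\le\rho V(\xi)$. We recall the known result for such linear rates.

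\begin{theorem}[{\cite[Thm.~6]{Noroozi.2026}}]\label{thm:source}
Let Assumption~\ref{ass:model} and the standing assumptions of~\cite{Noroozi.2026} hold, let $V$ be an fs-CLF for $\widehat g$ on $\D\supseteq\Omega_c$, and let
\begin{equation}\label{eq:Lg}
\norm{g(x,u)-g(y,u)}\le L_g\norm{x-y}
\end{equation}
for $x,y\in\D$ and $u\in\U$. Suppose that at each $\xi\in\Omega_c$ some admissible input sequence keeps its prediction-error balls in $\D$, and that
\begin{equation}\label{eq:sourcecond}
L_V\bar d\sum_{l=0}^{M-1}L_g^l<(1-\rho)c.
\end{equation}
Then repeated application of such sequences keeps every trajectory from $\Omega_c$ in $\D$ and gives practical asymptotic stability. The certified radius is at least $\bar d\sum_{l=0}^{M-2}L_g^l$.
\end{theorem}

Proposition~\ref{prop:nonsmooth} below shows that the exponent in~\eqref{eq:sourcecond} cannot be lowered in this generality. We therefore ask for regularity of the feedback that produces the decrease. Fix $r,H>0$, $L>1$, $\alpha\in(0,1]$, $\rho\in(0,1)$ and $b\ge1$.

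\begin{definition}\label{def:regular}
A map $\kappa:\R^n\to\U$ is a regular feedback of length $M$ if $f:=\widehat g(\cdot,\kappa(\cdot))$ is $C^1$ near $\D^r$ and, for all $x,y\in\D^r$ and $1\le j\le M$,
\begin{gather}
\norm{Df(x)}\le L,\quad \norm{Df(x)-Df(y)}\le H\norm{x-y}^\alpha,\label{eq:smooth}\\
V(f^j(x))\le bV(x),\qquad V(f^M(x))\le\rho V(x).\label{eq:decay}
\end{gather}
\end{definition}

The map $f$ need not be invertible. We set $\nu:=n-1$. If, for every feedback under consideration and every $x\in\D^r$, at most $\nu_0<n-1$ singular values of $Df(x)$ exceed $L^{1/(1+\alpha)}$, we may set $\nu:=\nu_0$ instead. For $\beta\in(0,1)$ define
\begin{equation}\label{eq:thetabeta}
\theta_\beta:=\max\Big\{\frac1{1+\alpha},\frac{\nu}{\nu+\beta}\Big\}\in[\tfrac12,1).
\end{equation}

A \emph{constant} is a positive number that may depend on $n$, $\D$, $L_V$, $\bar c$, the numbers fixed above, and the parameters named in the statement at hand. It never depends on $M$, $\bar d$, $g$, $\widehat g$ or $\kappa$. The letter $C$ denotes constants that may change from line to line.

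\section{Finite-Time Shadowing of Perturbed Trajectories}
\label{sec:shadow}
In this section, $f$ is the closed-loop map of a regular feedback of length $M$. A \emph{chain} is a sequence $x_0,\ldots,x_N$ with $x_t\in\D$ and $\norm{x_{t+1}-f(x_t)}\le\bar d$ for $0\le t<N$. By induction on $j$,
\begin{equation}\label{eq:gronwall}
\norm{f^j(y)-x_{s+j}}\le L^j\Big(\norm{y-x_s}+\frac{\bar d}{L-1}\Big)
\end{equation}
whenever $s+j\le N$ and the right-hand side is at most $r$. Our aim is to improve the factor $L^M$ for all but a prescribed fraction of the starting times $s$.

\subsection{The linearized error equation}
Given $A_0,\ldots,A_{N-1}\in\R^{n\times n}$, define $\Lop:(\R^n)^{N+1}\to(\R^n)^N$ by
\begin{equation}\label{eq:Lop}
(\Lop e)_i:=e_{i+1}-A_ie_i,\qquad0\le i<N.
\end{equation}
The equation $\Lop e=h$ can fail to have a small solution only if $\Lop^\top$ almost annihilates some vector. The next lemma limits the number of such vectors.

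\begin{lemma}\label{lem:linear}
The following statements hold.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item Let $p^1,\ldots,p^J\in(\R^n)^N$ and indices $t_1,\ldots,t_J$ satisfy $\norm{p^k_{t_k}}=1$ and $p^k_{t_l}=0$ for $l<k$. Then
\[
\prod_{k=1}^J\norm{\Lop^\top p^k}^{-2}\le\prod_{i=0}^{N-1}\det(I+A_iA_i^\top).
\]
\item Let $\mathcal I\subseteq\{0,\ldots,N-1\}$, $h\in(\R^n)^N$ and $E\ge0$. If $|\langle p,h\rangle|\le E\norm{\Lop^\top p}$ for all $p$ supported in $\mathcal I$, then there is $e$ with $\norm e\le E$ and $(\Lop e)_i=h_i$ for $i\in\mathcal I$.
\end{enumerate}
\end{lemma}
\begin{proof}
The columns of $\Lop$ belonging to $e_1,\ldots,e_N$ form a triangular matrix with unit diagonal. Hence $\Lop^\top$ is injective, and $G:=\Lop\Lop^\top$ satisfies $\det G\ge1$ by the Cauchy--Binet formula. The diagonal blocks of $G$ are $G_i=I+A_iA_i^\top$.

For (i), note that the $t_k$ are distinct. Choose an orthonormal basis in each of the $N$ copies of $\R^n$ such that the basis of copy $t_k$ contains $p^k_{t_k}$. For each $k$, replace this basis vector by $p^k$. Let $Q$ have the resulting $nN$ vectors as columns. Then
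\[
|\det Q|=\big|\det\big(\langle p^k_{t_l},p^l_{t_l}\rangle\big)_{k,l}\big|=1,
\]
because the last matrix is triangular with unit diagonal. Apply Fischer's inequality to $Q^\top GQ$, where each $p^k$ forms its own block and the remaining vectors of copy $i$ form a block $G_i'$. This gives
\[
1\le\det(Q^\top GQ)\le\prod_k\norm{\Lop^\top p^k}^2\prod_i\det G_i',
\]
with empty determinants equal to one. Since $G_i'$ is a compression of $G_i\succeq I$, eigenvalue interlacing yields $\det G_i'\le\det G_i$. This proves (i).

For (ii), the functional $\Lop^\top p\mapsto\langle p,h\rangle$, with $p$ supported in $\mathcal I$, has norm at most $E$. It is represented by a vector $e$ with $\norm e\le E$. Thus $\langle p,\Lop e\rangle=\langle p,h\rangle$ for all such $p$.
\end{proof}

\subsection{Volume growth of the nominal closed loop}
We next bound the determinants in Lemma~\ref{lem:linear}. The decay condition prevents sustained expansion in all $n$ directions, which is why $n-1$ appears instead of $n$.

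\begin{lemma}\label{lem:volume}
For every $\nu'>\nu$ there is a constant $\ell\in\N^*$ with the following property. Put $\Lambda:=L^{\ell/(1+\alpha)}$. If $y_t:=f^t(y_0)\in\D^{r/2}$ for $0\le t<\ell$, then $A:=\Lambda^{-1}Df^\ell(y_0)$ satisfies
\[
\det(I+AA^\top)\le\Lambda^{2\alpha\nu'}.
\]
\end{lemma}
\begin{proof}
We have $\det(I+AA^\top)\le2^n\max_{0\le k\le n}\norm{\wedge^kA}^2$. Put $\nu'':=(\nu+\nu')/2$. It suffices to prove
\begin{equation}\label{eq:wedge}
\norm{\wedge^kA}\le C\Lambda^{\alpha\nu''},\qquad0\le k\le n,
\end{equation}
with $C$ independent of $\ell$, and then to take $\ell$ large.

The matrix $A$ is the product of the $\ell$ factors $L^{-1/(1+\alpha)}Df(y_t)$, each of norm at most $L^{\alpha/(1+\alpha)}$. If $\nu=\nu_0$, each factor has at most $\nu$ singular values above one, and submultiplicativity gives~\eqref{eq:wedge}. Now let $\nu=n-1$. Since $\norm A\le\Lambda^\alpha$, only $k=n$ needs attention.

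Let $\sigma_t$ be the smallest singular value of $Df(y_t)$. We may assume that all $\sigma_t$ are positive. Choose $\mu<1$ with $0<\mu(1+\alpha)-1\le\alpha(\nu''-\nu)$. We claim that
\begin{equation}\label{eq:pliss}
\prod_{t=0}^{\ell-1}\sigma_t\le CL^{\mu\ell}.
\end{equation}
This implies~\eqref{eq:wedge}, since then
\[
|\det A|\le C\Lambda^{-n}L^{(n-1+\mu)\ell}=C\Lambda^{\alpha\nu+\mu(1+\alpha)-1}.
\]

Define $\tau>1$ by $\tau^\alpha=L^{\mu(1+\alpha)-1}$, and note that $\tau<L^\mu$. Choose $r_0\in(0,r/2]$ with $Hr_0^\alpha\le1-1/\tau$, and put $r_1:=r_0(1-\tau L^{-\mu})$. Let $\Sigma_k:=\sum_{t<k}(\log_L\sigma_t-\mu)$. Call $k\in\{1,\ldots,\ell-1\}$ a record if $\Sigma_k>\Sigma_t$ for all $t<k$.

Fix a record $k$. For $0\le t\le k$ set
\[
P_t:=\prod_{j=t}^{k-1}\sigma_j,\qquad\delta_t:=r_0\tau^{k-t}/P_t.
\]
Then $L^{\mu(k-t)}\le P_t\le L^{k-t}$. For $t<k$ it follows that $\delta_t\le r_0-r_1$, $\delta_{t+1}=\sigma_t\delta_t/\tau$, and
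\[
\frac{\delta_t^\alpha}{\sigma_t}=r_0^\alpha\tau^{\alpha(k-t)}\frac{P_{t+1}}{P_t^{1+\alpha}}\le r_0^\alpha.
\]
Let $z\in\Ball(y_{t+1},\delta_{t+1})$. By~\eqref{eq:smooth}, the map
\[
e\mapsto e+Df(y_t)^{-1}\big(z-f(y_t+e)\big)
\]
sends $\Ball(0,\delta_t)$ into the centered ball of radius
\[
\frac{\delta_{t+1}+H\delta_t^{1+\alpha}}{\sigma_t}\le\Big(\frac1\tau+Hr_0^\alpha\Big)\delta_t\le\delta_t.
\]
Brouwer's fixed point theorem therefore gives
\begin{equation}\label{eq:cover}
f(\Ball(y_t,\delta_t))\supseteq\Ball(y_{t+1},\delta_{t+1}),\qquad0\le t<k.
\end{equation}

Suppose that $\norm{y_i-y_k}\le r_1$ for some $i<k$. Then $\Ball(y_i,\delta_i)\subseteq Z:=\Ball(y_k,r_0)$. Repeated use of~\eqref{eq:cover} shows that every $z\in Z$ is the endpoint of arbitrarily long orbits of $f$ in $\D^r$. By~\eqref{eq:decay}, $V(z)\le\rho^j\max_{\D^r}V$ for all $j$. Hence $V$ vanishes on the ball $Z$, a contradiction.

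The points $y_k$ at records are thus $r_1$-separated in the compact set $\D^r$, so their number is at most a constant $N_0$. Each increment of $\Sigma_k$ is less than one. Consequently $\Sigma_\ell\le N_0+1$, which proves~\eqref{eq:pliss}.
\end{proof}

\subsection{Shadowing outside a prescribed fraction of the windows}

\begin{theorem}\label{thm:shadow}
Let Assumption~\ref{ass:model} hold, $\beta\in(0,1)$ and $\theta\in(\theta_\beta,1)$. There are constants $C,\delta$ such that the following holds if $L^{\theta M}\bar d\le\delta$. For every chain $x_0,\ldots,x_N$, all but at most $\beta N$ of the indices $s\in\{0,\ldots,N-M\}$ admit a point $y\in\D^r$ with
\begin{equation}\label{eq:shadow}
\norm{f^j(y)-x_{s+j}}\le CL^{\theta M}\bar d,\qquad0\le j\le M.
\end{equation}
\end{theorem}
\begin{proof}
Fix $\theta'\in(\theta_\beta,\theta)$. By~\eqref{eq:thetabeta}, $(1-\theta')/\theta'<\alpha$, and there is $\nu'>\nu$ with $\nu'(1-\theta')/\theta'\le\beta$. Take $\ell$ and $\Lambda$ from Lemma~\ref{lem:volume}. If $M<\ell$, the claim follows from~\eqref{eq:gronwall} with $y=x_s$. Otherwise put
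\[
m:=\lfloor M/\ell\rfloor,\qquad T:=\lceil\theta'm\rceil,\qquad S:=m-T.
\]
Then $S\le\alpha T$ and $\nu'S\le\beta T$.

\emph{Reduction to $F:=f^\ell$.}
Put $r_\ell:=rL^{-\ell}/4$ and take $\delta\le(L-1)r_\ell$. Fix $s_0\in\{0,\ldots,\ell-1\}$, and set $z_i:=x_{s_0+i\ell}$ for $0\le i\le N':=\lfloor(N-s_0)/\ell\rfloor$. By~\eqref{eq:gronwall}, orbits starting in $\Ball(z_i,r_\ell)$, $i<N'$, stay within $r/2$ of the chain for $\ell$ steps. On this ball, the chain rule shows that $\norm{DF}\le L^\ell$ and that $DF$ is $\alpha$-H\"older with constant $H_\ell:=\ell HL^{2\ell}$. Moreover,
\[
w_i:=F(z_i)-z_{i+1},\qquad\norm{w_i}\le\varepsilon:=L^\ell\bar d/(L-1).
\]
Let $\Lop$ be given by~\eqref{eq:Lop} with $A_i:=\Lambda^{-1}DF(z_i)$, $0\le i<N'$.

\emph{Counting the obstructions.}
Call $i\in\{0,\ldots,N'-m\}$ obstructed if there are $j\in\{1,\ldots,S\}$ and $p$ supported in $[i,i+m)$ with
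\begin{equation}\label{eq:obstructed}
\norm{p_{i+j-1}}=1,\qquad\norm{\Lop^\top p}<\Lambda^{-(\alpha T-S+j)}.
\end{equation}
Let $i_1$ be the smallest obstructed index, with associated $j_1$ and $p^1$. Recursively, let $i_{k+1}$ be the smallest obstructed index not less than $i_k+j_k$, as long as one exists. Every obstructed index lies in some interval $[i_k,i_k+j_k)$. With $t_k:=i_k+j_k-1$ we have $t_l<i_k$, and hence $p^k_{t_l}=0$, for $l<k$. Lemmas~\ref{lem:linear}(i) and~\ref{lem:volume} give
\[
\sum_k(\alpha T-S+j_k)\le\alpha\nu'N'.
\]
From $j_k\le S\le\alpha T$ we get $\alpha Tj_k\le S(\alpha T-S+j_k)$. The number of obstructed indices is therefore at most
\[
\sum_kj_k\le\nu'N'S/T\le\beta N/\ell.
\]
Summing over $s_0$, at most $\beta N$ starting times $s=s_0+i\ell\le N-M$ have an obstructed index $i$. It remains to prove~\eqref{eq:shadow} for the others.

\emph{Solving the linearized equation.}
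Let $i$ be unobstructed. Put $h_{i+u}:=\Lambda^{-u-1}w_{i+u}$ for $0\le u<S$, and let all other components of $h$ vanish. For every $p$ supported in $[i,i+m)$, the failure of~\eqref{eq:obstructed} gives
\[
|\langle p,h\rangle|\le\sum_{j=1}^S\varepsilon\Lambda^{-j}\norm{p_{i+j-1}}\le S\varepsilon\Lambda^{\alpha T-S}\norm{\Lop^\top p}.
\]
Let $\widehat e$ be the vector supplied by Lemma~\ref{lem:linear}(ii), and put $e_u:=\Lambda^u\widehat e_{i+u}$ and $E:=m\varepsilon L^{\ell T}$. Since $\Lambda^{1+\alpha}=L^\ell$,
\begin{gather*}
e_{u+1}=DF(z_{i+u})e_u+\mathbf 1_{\{u<S\}}w_{i+u}\quad(0\le u<m),\\
\norm{e_u}\le E\Lambda^{u-m}\quad(0\le u\le m).
\end{gather*}
Furthermore,
\begin{equation}\label{eq:E}
E\le CML^{\theta'M}\bar d\le C\delta ML^{-(\theta-\theta')M}.
\end{equation}
Thus a sufficiently small constant $\delta$ ensures $3E\le r_\ell$ and $mH_\ell E^\alpha\le1$ for every $M$.

\emph{Removing the remaining errors.}
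Put $\widetilde z_u:=z_{i+u}+e_u$. For $u\ge S$ we have $\varepsilon\le(E/m)L^{\ell(u-m)}$. Taylor's formula yields, for $0\le u<m$,
\begin{align*}
\norm{F(\widetilde z_u)-\widetilde z_{u+1}}&\le H_\ell\norm{e_u}^{1+\alpha}+\mathbf 1_{\{u\ge S\}}\varepsilon\\
&\le(2E/m)L^{\ell(u-m)}.
\end{align*}
Let $y:=\widetilde z_0$. Induction on $u$ gives
\[
\norm{F^u(y)-\widetilde z_u}\le(2Eu/m)L^{\ell(u-m)},\qquad0\le u\le m.
\]
Indeed, this bound implies $\norm{F^u(y)-z_{i+u}}\le3E\le r_\ell$, so the Lipschitz constant $L^\ell$ applies in the next step. Finally, \eqref{eq:gronwall} covers the intermediate times and the last $M-m\ell<\ell$ steps, with error at most $L^\ell(3E+\bar d/(L-1))$. Since $ML^{\theta'M}\le CL^{\theta M}$, \eqref{eq:E} gives~\eqref{eq:shadow}.
\end{proof}

\section{Robustness against Model Uncertainty}
\subsection{Stability by construction with feedback blocks}
As in~\cite{Noroozi.2026}, the controller makes one admissible choice per block. Here the choice is a regular feedback, and it is held for $KM$ steps.

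\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:model} hold. Pick $\beta\in(0,q)$, with $q$ from~\eqref{eq:q}, and $\theta\in(\theta_\beta,1)$. Set
\[
\chi:=\frac\beta{1-\beta},\qquad B:=b^{4+2\chi},\qquad\tilde\rho:=\rho b^{2\chi}<1.
\]
Let $K\in\N^*$ and $c>0$ satisfy
\begin{equation}\label{eq:Kc}
B\tilde\rho^{\,(1-\beta)K-1}\le\rho,\qquad Bc<\bar c.
\end{equation}
There are constants $C,\delta$ such that the following holds whenever
\begin{equation}\label{eq:maincond}
L^{\theta M}\bar d\le\delta.
\end{equation}
Let $x(0)=\xi\in\Omega_c$. For each $i\in\N$, choose any regular feedback $\kappa_i$ of length $M$ and apply $u(k)=\kappa_i(x(k))$ to~\eqref{eq:sys} for $iKM\le k<(i+1)KM$. Then:
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $x(k)\in\D$ for all $k$, and $x(iKM)\in\Omega_c$ for all $i$.
\item For all $k\in\N$,
\[
V(x(k))\le B\rho^{\lfloor k/(KM)\rfloor}V(\xi)+CL^{\theta M}\bar d.
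\]
\item If $a_1\norm x^a\le V(x)\le a_2\norm x^a$ on $\D$ with $a,a_1,a_2>0$, then, with $C,\delta$ depending also on these numbers,
\[
\limsup_{k\to\infty}\norm{x(k)}\le CM\limsup_{k\to\infty}d_k\le CM\bar d,
\]
where $d_k:=\norm{g(x(k),u(k))-\widehat g(x(k),u(k))}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The inequality $\tilde\rho<1$ is equivalent to $\beta<q$. Write $\Delta:=L^{\theta M}\bar d$. Consider a chain $x_0,\ldots,x_N$ of one regular feedback with $N\le KM$, and put $v_t:=V(x_t)$.

Since $\theta>1/2$, \eqref{eq:gronwall} with $y=x_t$ and~\eqref{eq:decay} give $v_{t+j}\le bv_t+C\Delta$ for $j\le\lceil M/2\rceil$, if $\delta$ is small. Applying this twice yields
\begin{equation}\label{eq:anywindow}
v_{t+j}\le b^2v_t+C\Delta,\qquad0\le j\le M,\ t+j\le N.
\end{equation}
Call $s\le N-M$ good if it admits a point $y$ as in~\eqref{eq:shadow}, and bad otherwise. For good $s$, \eqref{eq:decay} at $y$ and the Lipschitz continuity of $V$ give
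\begin{equation}\label{eq:goodwindow}
v_{s+M}\le\rho v_s+C\Delta.
\end{equation}

Let $N\ge M$, and sort $\{0,\ldots,N-M\}$ into residue classes modulo $M$. Suppose that class $s_0\in\{0,\ldots,M-1\}$ has $k(s_0)$ elements, of which $k'(s_0)$ are bad. By Theorem~\ref{thm:shadow},
\[
\sum_{s_0}k'(s_0)\le\beta N=\beta\sum_{s_0}\big(k(s_0)+1\big).
\]
Hence some class $s_0$ satisfies $k'\le\beta(k+1)$, or equivalently $k'\le\chi(k-k'+1)$. Split $[0,N]$ into $[0,s_0]$, the $k$ consecutive windows of this class, and a remainder of length less than $M$. Use~\eqref{eq:goodwindow} on the good windows and~\eqref{eq:anywindow} on all other pieces. There are at most $K+2$ pieces, so
\begin{align*}
v_N&\le b^{4+2k'}\rho^{k-k'}v_0+C_1\Delta\\
&\le B\tilde\rho^{\,k-k'}v_0+C_1\Delta
\end{align*}
for a constant $C_1$. If $N=KM$, then $k\ge K-1$, and thus $k-k'\ge(1-\beta)K-1$. For $N<M$ we use~\eqref{eq:anywindow} directly. In view of~\eqref{eq:Kc}, we have shown
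\begin{equation}\label{eq:block}
\begin{aligned}
v_N&\le Bv_0+C_1\Delta&&\text{if }N\le KM,\\
v_N&\le\rho v_0+C_1\Delta&&\text{if }N=KM.
\end{aligned}
\end{equation}

Decrease $\delta$ so that $C_1\delta\le\min\{\bar c-Bc,(1-\rho)c\}$. Let a block start in $\Omega_c$. If its first $N\le KM$ states lie in $\D$, then its first $N+1$ states form a chain by Assumption~\ref{ass:model}. By~\eqref{eq:block}, the last of them lies in $\Omega_{\bar c}\subseteq\D$. By induction the whole block lies in $\D$, and by~\eqref{eq:block} it ends in $\Omega_c$. This proves (i). Iterating~\eqref{eq:block} gives $V(x(iKM))\le\rho^iV(\xi)+C_1\Delta/(1-\rho)$, and then (ii).

For (iii), put $R:=\limsup_k\norm{x(k)}$ and fix $\theta'\in(\theta_\beta,\theta)$. Since $B$ and $K$ do not depend on $\theta$, we may apply (ii) with $\theta'$ after decreasing $\delta$. This gives
\begin{equation}\label{eq:Rsmall}
a_1R^a\le C\delta L^{-(\theta-\theta')M}.
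\end{equation}
Let $f_k$ be the nominal closed-loop map in use at time $k$. By~\eqref{eq:decay}, $f_k(0)=0$. Splitting $[t,k]$ at the multiples of $M$ shows that, for $z$ near the origin,
\[
V(f_{k-1}\circ\cdots\circ f_t(z))\le b^2\rho^{(k-t)/M-2}V(z).
\]
Letting $z\to0$, we find that the matrices $J_k:=Df_k(0)$ satisfy $\norm{J_{k-1}\cdots J_t}\le C\rho^{(k-t)/(aM)}$. The sum of these bounds over $k-t\in\N$ is at most $C_2M$ for a constant $C_2$.

By~\eqref{eq:Rsmall}, a small constant $\delta$ ensures $R<r$ and $C_2MHR^\alpha\le1/2$ for every $M$. For large $k$ we then have
\[
\norm{x(k+1)-J_kx(k)}\le H\norm{x(k)}^{1+\alpha}+d_k.
\]
Variation of constants yields $R\le C_2M(HR^{1+\alpha}+\limsup_kd_k)$. Hence $R\le2C_2M\limsup_kd_k$, which proves (iii).
\end{proof}

For $n\ge2$, $\nu=n-1$ and $\alpha=1$, every $\theta\in(\frac{n-1}{n-1+q},1)$ is obtained by taking $\beta$ close to $q$. The same holds for all $\alpha\ge q/(n-1)$. If $b=1$, then $q=B=1$, and~\eqref{eq:Kc} restricts $c$ only by $c<\bar c$. If in addition $\alpha=1$ and at most one singular value of $Df$ exceeds $\sqrt L$, every $\theta\in(1/2,1)$ is allowed in any dimension.

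\begin{remark}
Theorem~\ref{thm:main} uses neither~\eqref{eq:Lg} nor the condition on prediction-error balls in Theorem~\ref{thm:source}. In exchange, it requires a regular feedback and, for $b>1$, more room in $\D$. Its certified decay rate is slower by the factor $K$. The feedback $\kappa_i$ may be selected by minimizing a predicted block cost plus any approximate value function, and the conclusions do not depend on the accuracy of either.
\end{remark}

\begin{remark}
The order $M\bar d$ in (iii) is optimal. For the scalar map $f(x)=\rho^{1/M}x$ and a constant error $\bar d$, the state tends to $\bar d/(1-\rho^{1/M})\ge M\bar d/\log(1/\rho)$. Statement (iii) also gives $x(k)\to0$ if $d_k\le\eta\norm{x(k)}$ with $CM\eta<1$.
\end{remark}

\subsection{A bound in terms of the open-loop Lipschitz constant}
For large $M$, condition~\eqref{eq:maincond} is exponentially weaker than~\eqref{eq:sourcecond} if $L^\theta<L_g$, and in particular if $L\le L_g$. A high-gain feedback may violate this inequality. For small overshoot, the exponent can then still be lowered by switching to open-loop control at a time determined from the measured states.

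\begin{theorem}\label{thm:openloop}
Let Assumption~\ref{ass:model} and~\eqref{eq:Lg} hold with $L_g>1$. Let $\kappa$ be a regular feedback of length $M$, and suppose that $b\rho<1$ and $0<b^2c<\bar c$. There are constants $\theta_g<1$, $C$, $\delta$ and a causal controller with the following property. If $\Delta_g:=L_g^{\theta_gM}\bar d\le\delta$ and $x(0)\in\Omega_c$, then $x(k)\in\D$ for all $k$, and there are times $k_i$ with $k_0=0$, $M\le k_{i+1}-k_i\le2M$, $x(k_i)\in\Omega_c$ and
\begin{align*}
V(x(k_{i+1}))&\le b\rho V(x(k_i))+C\Delta_g,\\
V(x(k))&\le b^2V(x(k_i))+C\Delta_g\quad(k_i\le k\le k_{i+1}).
\end{align*}
\end{theorem}
\begin{proof}
Choose $J\in\N^*$ with $L_g^{2J/3}>(1+L^2)^n$ and $\gamma\in(0,1/2]$ with $L^\gamma\le L_g^{\alpha/4}$. Put
\[
\theta_g:=1-\gamma4^{-J-1},\quad m_0:=\lfloor\gamma4^{-J}M\rfloor,\quad N:=4^Jm_0.
\]
It suffices to construct one block from $x_0\in\Omega_c$. Let $x_0,\ldots,x_N$ be the plant trajectory under $\kappa$. Since $L^N\le L_g^{\theta_gM}$, \eqref{eq:gronwall} and~\eqref{eq:decay} show by induction that, for small $\delta$,
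\begin{equation}\label{eq:wait}
V(x_t)\le bV(x_0)+C\Delta_g\le\bar c,\qquad0\le t\le N.
\end{equation}
In particular, this trajectory is a chain.

Assume first that $m_0\ge1$. Define $\Lop$ by~\eqref{eq:Lop} with $A_t:=Df(x_t)$. At each level $k=1,\ldots,J$, divide $[0,N)$ into $4^k$ windows of equal length. Suppose that every window, of length $m$ say, supports a vector $p$ with $\norm{\Lop^\top p}<L_g^{-m/2}$ and $\norm{p_t}=1$ at some marked index $t$. At level $k$, fewer than $4^k/3$ windows contain a marked index of a coarser level. Discard these, and order the remaining windows from coarse to fine. Their vectors satisfy the hypothesis of Lemma~\ref{lem:linear}(i), and their lengths add up to at least $2JN/3$. Hence $L_g^{2JN/3}\le(1+L^2)^{nN}$, contrary to the choice of $J$.

Some window $[s,s+m)$, $m\ge m_0$, therefore supports no such vector. Lemma~\ref{lem:linear}(ii) gives a solution of
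\[
e_{t+1}=A_te_t+f(x_t)-x_{t+1},\qquad s\le t<s+m,
\]
with $\norm{e_t}\le E:=m\bar dL_g^{m/2}\le\delta ML_g^{-M/2}$. The points $x_t+e_t$ satisfy the nominal recursion up to errors $HE^{1+\alpha}$. For small $\delta$ we have $2E\le r$ and
\[
mL^mHE^\alpha\le H\delta^\alpha M^2L_g^{-\alpha M/4}\le1.
\]
Summing the propagated errors, we see that $y:=x_s+e_s$ satisfies
\begin{equation}\label{eq:switch}
\norm{f^j(y)-x_{s+j}}\le2m\bar dL_g^{m/2},\qquad0\le j\le m.
\end{equation}
If $m_0=0$, then~\eqref{eq:switch} holds with $s=m=0$ and $y=x_0$.

The controller applies $\kappa$ until the first time $s+m$ at which one of the windows has been completed and admits a point $y$ with~\eqref{eq:switch}. This condition involves only the model and the states measured so far. It then applies the inputs $\kappa(f^j(y))$ at the times $s+j$, $m\le j<M$, and ends the block at time $s+M$.

By~\eqref{eq:wait} and~\eqref{eq:switch}, $V(y)\le bV(x_0)+C\Delta_g$. Hence $V(f^j(y))\le b^2V(x_0)+C\Delta_g\le\bar c$ for $j\le M$, if $\delta$ is small. While the true state stays in $\D$, each open-loop step multiplies its distance from $f^j(y)$ by at most $L_g$ and adds at most $\bar d$. This distance is therefore at most
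\[
L_g^{M-m}\Big(2m\bar dL_g^{m/2}+\frac{\bar d}{L_g-1}\Big)\le CM\bar dL_g^{M-m_0/2},
\]
which is at most $C\Delta_g$ by the choice of $\theta_g$. Since $b^2c<\bar c$, induction shows that the true state stays in $\Omega_{\bar c}$ for small $\delta$. Both asserted inequalities now follow from~\eqref{eq:wait} and~\eqref{eq:decay}. The block ends in $\Omega_c$ if $C\delta\le(1-b\rho)c$.
\end{proof}

\section{Limits on the Tolerated Model Error}
In both examples below, the plant has an invariant set away from the origin that no input can leave. The limits therefore apply to every controller, including one that learns the plant exactly.

\subsection{Optimality of the exponent}
Put $\bar q:=\min\{1,\log(1/\rho)/\log b\}$, with $\bar q:=1$ if $b=1$. Then $q\le\bar q\le3q$, and $q=\bar q$ for $b=1$.

\begin{proposition}\label{prop:sharp}
Let $n\ge2$, $\rho\in(0,1)$, $b\ge1$ and $0<\theta<(n-1)/(n-1+\bar q)$. There are $L>1$, $H>0$, a proper, positive definite Lipschitz function $V$, and a circle $\Gamma\subseteq\{1\le V\le b\}$ with the following property. For infinitely many $M$ there are a model $\widehat g$ and a plant $g$, both $C^\infty$ and independent of the input, such that
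\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $f=\widehat g$ satisfies~\eqref{eq:smooth} with $\alpha=1$ and~\eqref{eq:decay} on $\R^n$;
\item $g(0)=0$ and $g(\Gamma)=\Gamma$;
\item $L^{\theta M}\sup\norm{g-\widehat g}\to0$ as $M\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
The model consists of a slow rotation and $\nu:=n-1$ unstable coordinates, which are reset one after another. Choose $\eta\in(0,1/8)$ with
\begin{equation}\label{eq:eta}
\theta(\nu+\bar q)<(\nu-4\eta)/(1+\eta).
\end{equation}

\emph{Construction.}
Let $\lambda\ge4$ and $R:=8\lambda$. Write
\[
(x_1,x_2)=\varrho\big(\cos(2\pi\phi/\nu),\sin(2\pi\phi/\nu)\big),
\]
with $\phi$ taken modulo $\nu$. Put $y_1:=\varrho-R$ and $y_i:=x_{i+1}$ for $2\le i\le\nu$, and let $X(\phi,y)$ be the point with these coordinates. Fix three $C^\infty$ functions. The function $\zeta:\R\to[0,1]$ is $\nu$-periodic, equals one on $[0,\eta]$, and vanishes on $[2\eta,\nu-\eta]$. The function $\omega:\R\to[0,1]$ vanishes on $(-\infty,-2]$ and equals one on $[-1,\infty)$. The function $\operatorname{sat}:\R\to[-3,3]$ is nondecreasing, is the identity on $[-2,2]$, and is locally constant outside $[-4,4]$.

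For an integer $P\ge4/\eta$ put
\begin{gather*}
M:=\nu P+\lceil\bar qP\rceil,\qquad J:=\lfloor(\nu-4\eta)P\rfloor,\\
\varepsilon:=4(\lambda/2)^{-J}\le1.
\end{gather*}
With $\psi(x):=\prod_{i=1}^\nu\omega(y_i)$, define
\begin{align*}
y_i'&:=\big(1-\zeta(\phi-i)\big)\lambda\operatorname{sat}(y_i)-\varepsilon,\\
f(x)&:=\psi(x)\,X(\phi+1/P,y'),
\end{align*}
where $f=0$ on $\{\varrho\le R-2\}$. Then $f$ is $C^\infty$, $|y_i'|\le3\lambda+1$ and $\norm f\le12n\lambda$. Its second derivatives are bounded independently of $P$, and $\norm{Df}\le C_0\lambda$ with $C_0$ depending only on $n$ and the three fixed functions. Fix $\lambda$ so large that $C_0\lambda\le L:=(\lambda/2)^{1+\eta}$. This gives~\eqref{eq:smooth}.

Let $g$ be the same map with $\varepsilon=0$. It rotates the circle $\Gamma:=\{y=0\}$, which proves (ii). Also, $\norm{g-f}\le\sqrt\nu\,\varepsilon=4\sqrt\nu\,L^{-J/(1+\eta)}$, so~\eqref{eq:eta} gives (iii).

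\emph{Every orbit of $f$ reaches the origin.}
If $\psi(x)<1/2$, then $f(x)$ has $\varrho\le(11\lambda+1)/2\le R-2$, so $f^2(x)=0$. If $\psi(x)\ge1/2$ and $y_i'\le0$, then the coordinate $y_i$ of $f(x)$ is at most $y_i'/2$. Indeed, it equals $\psi y_i'$ for $i\ge2$ and $\psi(R+y_1')-R\le y_1'$ for $i=1$.

Let $f(x)\ne0$, and let $w(x):=\lceil\phi\rceil-\phi\in[0,1)$. Choose $i\in\{1,\ldots,\nu\}$ congruent to $\lceil\phi\rceil$ modulo $\nu$. Put $t_0:=\lceil w(x)P\rceil$ and $t_1:=t_0+\lceil2\eta P\rceil$. Suppose that $\psi(f^t(x))\ge1/2$ for all $t\le t_1+J$. The phase then advances by $1/P$ per step. At time $t_0$ we have $\zeta(\phi-i)=1$, so $y_i\le-\varepsilon/2$ from time $t_0+1$ on. For $t_1\le t<t_1+J$ we have $\zeta(\phi-i)=0$ and $-2<y_i<0$, so $|y_i|$ grows by a factor of at least $\lambda/2$ per step. Thus $y_i\le-2$ and $\psi=0$ at time $t_1+J$, a contradiction. Since $t_1+J+2\le(\nu+w(x)-2\eta)P+4$, we conclude that
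\begin{equation}\label{eq:kill}
f^t(x)=0\qquad\text{for }t\ge(\nu+w(x)-\eta)P.
\end{equation}

\emph{The Lyapunov function.}
Let $h(w):=b^w$ on $[\eta,1]$, and let $h$ be affine on $[0,\eta]$ with $h(0)=b$. Then $1\le h\le b$, and $h(w(x))$ is a Lipschitz function of $\phi$ because $h(0)=h(1)$. Define
\begin{align*}
V(x):={}&\min\{\norm x,1\}+(\norm x-12n\lambda)_+\\
&+\big(h(w(x))-1\big)\min\{(\varrho-1)_+,1\}.
\end{align*}
This function is Lipschitz, proper, positive definite and independent of $P$, and $1\le V\le b$ on $\Gamma$.

Condition~\eqref{eq:decay} is trivial if $f(x)=0$. Otherwise $\varrho>2$, so $V(x)\ge h(w(x))\ge1$. Every nonzero point $z$ in the range of $f$ satisfies $V(z)\le h(w(z))\le b$. This gives the first inequality in~\eqref{eq:decay}. For the second, let $f^M(x)\ne0$ and $q':=\lceil\bar qP\rceil/P$. By~\eqref{eq:kill}, $w(x)>q'+\eta$. Hence $\bar q<1$, $b^{-\bar q}=\rho$, and $w(f^M(x))=w(x)-q'>\eta$. Therefore
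\[
V(f^M(x))\le b^{w(x)-q'}\le\rho\,b^{w(x)}\le\rho V(x),
\]
which completes the proof of (i).
\end{proof}

Taking $c=b$ and $\D=\Omega_{\bar c}$ with any $\bar c>c$, we see that Theorem~\ref{thm:main}(ii) fails for these exponents, whatever the constants are. For $n\ge2$ and $\alpha=1$, let $\theta^\star$ be the infimum of the exponents for which such a statement holds for all $L>1$. We have proved
\[
\frac{n-1}{n-1+\bar q}\le\theta^\star\le\frac{n-1}{n-1+q}.
\]
In particular, $\theta^\star=1-1/n$ for $b=1$. The exact value for $b>1$ remains open. The example is noninvertible, so it does not exclude smaller exponents for closed loops with a Lipschitz inverse.

\subsection{Necessity of a regularity assumption}
Our last example shows that a smooth model with a smooth finite-step feedback does not suffice to lower the exponent in~\eqref{eq:sourcecond}. Neither does a state feedback with a Lipschitz closed-loop map.

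\begin{proposition}\label{prop:nonsmooth}
Let $n\ge1$, $\U=[-1,1]$ and $\theta\in(0,1)$. There are $L_g>1$, a proper, positive definite Lipschitz function $V$, and $x^\star$ with $V(x^\star)=1$ such that the following holds for all large $M$. There are $C^\infty$ maps $\widehat g$ and $g$, $L_g$-Lipschitz in the state and with second derivatives bounded independently of $M$, such that
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item under the inputs $(0,1,\ldots,1)$, every trajectory of $\widehat g$ reaches the origin in $M$ steps with $V$ nonincreasing;
\item the same holds under a state feedback whose closed-loop map is $L_g$-Lipschitz;
\item $g(x^\star,u)=x^\star$ for all $u\in\U$, and $L_g^{\theta M}\sup\norm{g-\widehat g}\to0$ as $M\to\infty$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\psi:\R\to[0,1]$ be $C^\infty$, equal to one on $[-1,1]$ and zero outside $(-2,2)$. For $\lambda\ge2$ and $M\ge3$, put $R:=2\lambda+3$, $\varepsilon:=2\lambda^{2-M}$ and $y:=x_1-R$. Define
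\begin{align*}
\widehat g(x,u)&:=\big(\psi(y)(R+\lambda uy-\varepsilon),0,\ldots,0\big),\\
V(x)&:=\min\{\norm x,1\}+(\norm x-R)_+.
\end{align*}
Let $g$ be the same map with $\varepsilon=0$, and let $x^\star:=(R,0,\ldots,0)$. Under $u=-\operatorname{sign}y$, the first component of the closed-loop map is $\psi(y)(R-\lambda|y|-\varepsilon)\in[0,R]$. All three maps are $C_0\lambda$-Lipschitz in the state, with $C_0\ge1$ independent of $\lambda$ and $M$. Put $L_g:=C_0\lambda$ and fix $\lambda$ with $L_g^\theta<\lambda$. Since $\norm{g-\widehat g}\le\varepsilon$, (iii) follows.

The closed-loop map vanishes on the unit ball, and $V\le1$ on its range. Hence $V$ is nonincreasing. If $|y|\ge2$, the next state is the origin. Otherwise the next value of $y$ is at most $-\lambda|y|-\varepsilon$. After $j\ge1$ steps we thus have $y\le-\min\{2,\varepsilon\lambda^{j-1}\}$. In particular, $y\le-2$ after $M-1$ steps, which proves (ii). The input $u=0$ likewise does not increase $V$ and gives $y\le-\varepsilon$ in one step. From then on $u=1$ coincides with the feedback, which proves (i).
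\end{proof}

\end{document}
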